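# The Sharp Oscillation Exponent of Hybrid Steepest Descent for Hierarchical Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a variational inequality for a $\beta$-strongly monotone, $\kappa$-Lipschitz mapping over the nonempty fixed point set of a nonexpansive mapping in a real Hilbert space. The hybrid steepest-descent method converges strongly to its solution, but at no uniform rate. We prove that with step sizes $b(n+q)^{-\gamma}$, $0<\gamma\le1$, where $b$ is large enough if $\gamma=1$, the iterates make at most $O(\varepsilon^{-p})$ jumps of size $\varepsilon$, where
$$p=\frac{\pi}{\arcsin(\beta/\kappa)}.$$
The bound is dimension-free and needs no regularity of the constraint. No convergent method whose iterates depend continuously on the nonexpansive mapping has a smaller dimension-free exponent. The same exponent holds for the cyclic method along each residue class and for the regularization path of a triple hierarchical problem. It also holds for an explicit three-level iteration with suitable power steps, under a linear error bound at the lowest level. Consequences include a nonlinear version of the variational inequality for ergodic averages and a quasi-orthogonality estimate for Galerkin approximations of strongly monotone Lipschitz equations.

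## 1. Introduction

Throughout, $H$ is a real Hilbert space and $\operatorname{Fix}(T)$ is the fixed point set of a mapping $T$. For a nonempty closed convex set $C\subset H$ we write
$$\operatorname{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$
This set is a singleton when $A$ is $\beta$-strongly monotone and $\kappa$-Lipschitz continuous.

In 2001, Yamada [1] proposed the hybrid steepest-descent method
$$x_{n+1}=(I-\mu\alpha_nA)S_{[n]}x_n\tag{1}$$
for solving $\operatorname{VI}(\Omega,A)$. Here $\Omega$ is the common fixed point set of nonexpansive mappings $S_1,\dots,S_N$, and $[n]\in\{1,\dots,N\}$ is the residue of $n$ modulo $N$; see also Xu and Kim [2]. For a single mapping $T$, scheme (1) is the case $V=(I-\mu A)T$ of Moudafi's viscosity method [3],
$$x_{n+1}=\alpha_nVx_n+(1-\alpha_n)Tx_n,\tag{2}$$
in which $V$ is a contraction. A constant $V$ gives Halpern's iteration [4].

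In 2009, Iiduka [5] studied the triple hierarchical problem
$$\text{find }x^*\in\operatorname{VI}\big(\operatorname{VI}(\Omega,A_1),A_2\big).\tag{3}$$
In 2014, Ceng, Liao, Pang and Wen [6] treated (3) with equilibrium, inclusion and minimization constraints. They inserted resolvent and gradient steps into (1) and obtained strong convergence under a hypothesis on the generated sequence.

These theorems do not say how the iterates settle down. Residuals admit uniform rates [7], and the distance to the solution admits rates under error bounds [8]. In general that distance has no computable rate [9]. The quantitative results available without regularity are rates of metastability [10–13], which locate one long interval on which the sequence is almost constant. A stronger kind of information is a bound on the total number of oscillations; see [14] for the comparison.

Let $J_\varepsilon(x)$, the number of *$\varepsilon$-jumps* of a sequence $x=\{x_n\}$, be the supremum of those $m$ for which there are indices
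$$i_1<j_1\le i_2<j_2\le\dots\le i_m<j_m\quad\text{with}\quad\|x_{j_l}-x_{i_l}\|\ge\varepsilon\ \text{ for all }l.$$

**Problem I.** Is $J_\varepsilon$ bounded for the hybrid steepest-descent method, independently of the constraint and of the dimension? If so, what is the optimal order, and can another method do better?

Two special cases are known. For linear $T$, Halpern's iterates with $\alpha_n=1/(n+1)$ are ergodic averages, and the inequality of Jones, Ostrovskii and Rosenblatt [15] gives $J_\varepsilon=O(\varepsilon^{-2})$; see also [16]. The same order holds for the implicit path with $A=I-u$, because the squared distance to $u$ increases along it [10]. The first argument is spectral and the second uses a potential. Neither is available for (1) in general.

We show that the answer to Problem I is $\varepsilon^{-p}$ with $p=\pi/\arcsin(\beta/\kappa)$. Thus the condition number enters the exponent: $p=2$ for $\kappa=\beta$, $p=6$ for $\kappa=2\beta$, and $p\sim\pi\kappa/\beta$ as $\kappa/\beta\to\infty$. Theorems 7 and 8 give the upper bound for power step sizes, with a condition on the coefficient in the harmonic case and along residue classes when $N>1$. Theorem 9 treats (3). Theorem 10 gives the matching lower bound for all convergent methods that depend continuously on the constraint mapping. To our knowledge, no uniform jump bound was known for (1) or (2) with general nonlinear data.

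The main tool is Theorem 6, a sharp inequality for the solutions of a variational inequality over nested convex sets. Its closest predecessor is Feischl's quasi-orthogonality theorem [17], which gives a sublinear bound for linear inf-sup stable problems on nested subspaces by means of LU factorizations. Our proof tests the variational inequalities against a fractional difference. The use of such averaging kernels with nonlinear mappings is familiar from Zames–Falb multipliers [18] and Ball's Markov type [19]. The separation of long and short increments is standard in ergodic theory [15].

## 2. Preliminaries

For $0\le c<1$, a *$c$-contraction* is a $c$-Lipschitz mapping. We put
$$\tau=1-c,\qquad p=\frac{\pi}{\arccos c}\ge2 .$$
Whenever a $\beta$-strongly monotone, $\kappa$-Lipschitz mapping $A$ is given, we take
$$\mu=\beta/\kappa^2,\qquad c=\sqrt{1-\beta^2/\kappa^2}.\tag{4}$$
Expanding the square shows that $I-\mu A$ is then a $c$-contraction, and $p=\pi/\arcsin(\beta/\kappa)$. Only the products $\mu\alpha_n$ matter in (1), so this choice of $\mu$ is a normalization.

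**Definition 1.** For a family $x=\{x_n\}$ indexed by a subset of $\mathbb R$, put
$$W_m(x)=\sup_{n_0\le\dots\le n_m}\ \sum_{i=1}^m\|x_{n_i}-x_{n_{i-1}}\|^2 .$$
A finite or infinite sequence $\{z_i\}$ is an *$F$-chain* if $\langle Fz_i,z_j-z_i\rangle\ge0$ whenever $i<j$.

Subsequences of chains are chains. If $C_0\supset C_1\supset\cdots$ and $z_i\in\operatorname{VI}(C_i,F)$, then $\{z_i\}$ is an $F$-chain.

Suppose that $F=I-V$ with a $c$-contraction $V$. Then $F$ is $\tau$-strongly monotone and $2$-Lipschitz. Hence, along an $F$-chain, the *gap* $g(i,j)=\langle Fz_j,z_j-z_i\rangle$ satisfies
$$\tau\|z_j-z_i\|^2\le g(i,j)\le\langle Fz_i,z_j-z_i\rangle+2\|z_j-z_i\|^2,\qquad i\le j.\tag{5}$$

**Lemma 2.** *If $r\ge2$ and $W_m(x)\le Bm^{1-2/r}$ for all $m\ge1$, then $J_\varepsilon(x)\le(2B/\varepsilon^2)^{r/2}$. In particular, a sequence with this property is Cauchy.*

*Proof.* If there are $m$ jumps, then $m\varepsilon^2\le W_{2m}(x)\le2Bm^{1-2/r}$. ∎

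For $0\le a\le1$ write $(1-\zeta)^a=1-\sum_{k\ge1}w_k\zeta^k$, and put $\bar w_j=1-w_1-\dots-w_j$. The fractional difference of a finitely supported sequence $u:\mathbb Z\to H$ is
$$(L_au)_i=u_i-\sum_{k\ge1}w_ku_{i+k}.$$
We use the Fourier transform $\hat u(\omega)=\sum_ju_je^{-\mathrm ij\omega}$, with values in the complexification of $H$. Integrals are over $[-\pi,\pi]$ with respect to $d\omega/2\pi$.

**Lemma 3.**

(i) *$w_k\ge0$, $\bar w_j\ge0$ and $w_1=a$. If $a>0$, then $\sum_kw_k=1$.*

(ii) *$\sum_{j=0}^{m-1}\bar w_j\le3m^{1-a}$.*

(iii) *$\widehat{L_au}=\lambda\hat u$, where $\lambda(\omega)=(1-e^{\mathrm i\omega})^a$. For $\omega\ne0$,*
$$|\lambda|=|1-e^{\mathrm i\omega}|^a,\qquad|\arg\lambda|=\frac{a\pi}2\Big(1-\frac{|\omega|}\pi\Big).$$

*Proof.* We have $w_k=\frac ak\prod_{j=1}^{k-1}(1-a/j)$, and letting $\zeta\uparrow1$ gives (i). The sum in (ii) is the coefficient of $\zeta^{m-1}$ in $(1-\zeta)^{a-2}$, namely
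$$\prod_{j=1}^{m-1}\Big(1+\frac{1-a}j\Big)\le e^{(1-a)(1+\log m)}.$$
Part (iii) follows from $1-e^{\mathrm i\omega}=2\sin(\omega/2)e^{-\mathrm i(\pi-\omega)/2}$ for $0<\omega\le\pi$, and conjugation. ∎

For a nonnegative sequence $\{g_k\}_{k\ge0}$ and $0<a\le1$, let
$$[g]_a=\sup_{\mathcal I}\ |\mathcal I|^{a-1}\sum_{k\in\mathcal I}g_k,$$
where $\mathcal I$ runs over the nonempty finite sets of indices.

**Lemma 4.** *Suppose that $[g]_a<\infty$. Then $g_k\to0$, and the following hold.*

(i) *If $0<\theta<1$ and $G_k=\sum_{j\le k}\theta^{k-j}g_j$, then $[G]_a\le[g]_a/(1-\theta)$.*

(ii) *Let $a<\sigma<1$ or $\sigma=1$. If $m_k$, $k\in\mathcal I$, are positive integers with sum at most $m$, then*
$$\sum_{k\in\mathcal I}m_k^{1-\sigma}g_k\le K(a,\sigma)\,[g]_a\,m^{1-a}.$$

*Proof.* At most $([g]_a/\varepsilon)^{1/a}$ terms exceed $\varepsilon$, so $g_k\to0$. Part (i) holds because $[\cdot]_a$ is subadditive and is not increased by shifts.

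Part (ii) is clear for $\sigma=1$. Otherwise, at most $m2^{-l}$ indices satisfy $2^l\le m_k<2^{l+1}$. They contribute at most $2^{(l+1)(1-\sigma)}[g]_a(m2^{-l})^{1-a}$. Sum over $l\ge0$. ∎

The last lemma is a standard recursion estimate, usually attributed to Chung.

**Lemma 5.** *Let $0<\gamma<1$ and $s>0$. If $\xi_n\ge0$ and $\xi_{n+1}\le(1-\tau n^{-\gamma})\xi_n+O(n^{-\gamma-s})$, then $\xi_n=O(n^{-s})$.*

*Proof.* Use induction, noting that $(n+1)^{-s}\ge n^{-s}(1-\tau n^{-\gamma}/2)$ for large $n$. ∎

## 3. Main Results

We begin with the inequality on which all the upper bounds rest.

**Theorem 6.**

(a) *Let $F=I-V$, where $V$ is a $c$-contraction. Let $z_0,\dots,z_m$ be an $F$-chain and let $M=\max_ig(i,m)$. Then*
$$\sum_{i=0}^{m-1}\Big(\langle Fz_i,z_{i+1}-z_i\rangle+\|z_{i+1}-z_i\|^2\Big)\le\frac{40}{\tau}\,M\,m^{1-2/p}.\tag{6}$$

(b) *Let $A$ be $\beta$-strongly monotone and $\kappa$-Lipschitz, and let $z_0,\dots,z_m$ be an $A$-chain; for example, let $z_i\in\operatorname{VI}(C_i,A)$ with $C_0\supset\dots\supset C_m$. Then*
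$$\sum_{i=0}^{m-1}\|z_{i+1}-z_i\|^2\le\frac{80\,\|Az_m\|^2}{\beta^2}\,m^{1-2/p}.\tag{7}$$

*Proof.* Put $a=2/p$, so that $c=\cos(a\pi/2)$, and write $L=L_a$. Set $z_i=z_m$ for all integers $i\notin[0,m]$, and define
$$u_i=z_i-z_m,\qquad v_i=Vz_i-Vz_m .$$
These sequences are finitely supported, and $\|v_i-v_j\|\le c\|u_i-u_j\|$ for all $i,j\in\mathbb Z$. We estimate from both sides the quantity
$$\Sigma=\sum_{i\in\mathbb Z}\langle u_i-v_i,(Lu)_i\rangle=\sum_{i=0}^{m-1}\langle Fz_i-Fz_m,(Lu)_i\rangle .$$

*Step 1. An upper bound for $\Sigma$.* By Lemma 3(i), $(Lu)_i=\sum_kw_k(z_i-z_{i+k})$. For $0\le i<m$ the chain property therefore gives
$$\langle Fz_i,(Lu)_i\rangle\le-a\langle Fz_i,z_{i+1}-z_i\rangle .$$
Moreover, $\sum_{i=0}^{m-1}(Lu)_i=\sum_{j=0}^{m-1}\bar w_ju_j$, and $-\langle Fz_m,u_j\rangle=g(j,m)\le M$. By Lemma 3(ii),
$$\Sigma\le3Mm^{1-a}-a\sum_{i=0}^{m-1}\langle Fz_i,z_{i+1}-z_i\rangle.\tag{8}$$

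*Step 2. A lower bound for $\Sigma$.* Let $R=\operatorname{Re}\lambda=\sum_kw_k(1-\cos k\omega)$. Since the weights $w_k$ are nonnegative, Parseval's identity gives
$$\int R\|\hat v\|^2=\frac12\sum_kw_k\sum_i\|v_{i+k}-v_i\|^2\le c^2\int R\|\hat u\|^2.\tag{9}$$
It also gives
$$\Sigma\ge\int R\|\hat u\|^2-\int|\lambda|\,\|\hat u\|\,\|\hat v\|.$$
By Lemma 3(iii) and the concavity of the cosine on $[0,\pi/2]$,
$$R\ge|\lambda|\big(c+\tau|\omega|/\pi\big).\tag{10}$$
If $c>0$, then for $\omega\neq0$,
$$|\lambda|\,\|\hat u\|\,\|\hat v\|\le\frac{R}{2c^2}\|\hat v\|^2+\frac{c^2|\lambda|^2}{2R}\|\hat u\|^2\le\frac{R}{2c^2}\|\hat v\|^2+\frac{c|\lambda|}2\|\hat u\|^2 .$$
Together with (9), this yields
$$\Sigma\ge\frac12\int(R-c|\lambda|)\|\hat u\|^2 .$$
The same inequality holds for $c=0$, when $v=0$.

Put $\chi=|1-e^{\mathrm i\omega}|$. Then $|\omega|\ge\chi$ and $|\lambda|=\chi^a\ge\chi/2$. Hence (10) implies
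$$\Sigma\ge\frac{\tau}{4\pi}\int\chi^2\|\hat u\|^2\ge\frac\tau{4\pi}\sum_{i=0}^{m-1}\|z_{i+1}-z_i\|^2.\tag{11}$$

*Step 3. Conclusion.* Since $c=\cos(a\pi/2)\ge1-a$, we have $a\ge\tau$. Thus (8), (11) and $12\pi<40$ prove (a).

For (b), take $F=\mu A$. The chain property gives $\beta\|z_m-z_i\|^2\le\langle Az_m,z_m-z_i\rangle$. Hence $\|z_m-z_i\|\le\|Az_m\|/\beta$ and $M\le\|Az_m\|^2/\kappa^2$. Finally, $\tau\ge(1-c^2)/2=\beta^2/(2\kappa^2)$. ∎

We now pass to explicit iterations, whose orbits need not be chains. In the next two theorems the step sizes are
$$\alpha_n=b(n+q)^{-\gamma}\quad(n\ge1),\qquad b>0,\quad q\ge0,\quad0<\gamma\le1,\quad\alpha_1<1,\tag{12}$$
and $r$ is any number such that
$$r\ge p,\qquad\text{and in addition } r>\frac1{b\tau}\text{ if }\gamma=1.\tag{13}$$
In particular, $r=p$ is allowed if $\gamma<1$, and also if $\gamma=1$ and $b>1/(p\tau)$.

**Theorem 7.** *Let $C\subset H$ be closed and convex. Let $T:C\to C$ be nonexpansive with a fixed point $\bar x$, and let $V:C\to C$ be a $c$-contraction. Assume (12) and (13), and let $\{x_n\}$ be generated by (2) from $x_1\in C$. Put $D=\|x_1-\bar x\|+\|\bar x-V\bar x\|$. Then there is a constant $K$, depending only on $c,b,q,\gamma,r$, such that the following hold:*

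(a) *$W_m(x)\le KD^2m^{1-2/r}$ for all $m\ge1$;*

(b) *$J_\varepsilon(x)\le K(D/\varepsilon)^r$ for all $\varepsilon>0$;*

(c) *$\{x_n\}$ converges strongly to the element of $\operatorname{VI}(\operatorname{Fix}(T),I-V)$.*

Part (c) is well known; it comes out of the proof at no extra cost.

*Proof.* The value of $K$ may change from line to line. Put
$$a=2/r,\qquad F=I-V,\qquad Q=T-V,\qquad\Phi_s=T-sQ\quad(0\le s\le\alpha_1).$$
The mapping $Q$ is $2$-Lipschitz, $\Phi_s:C\to C$ is $(1-\tau s)$-Lipschitz, and $x_{n+1}=\Phi_{\alpha_n}x_n$. From $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ we get
$$\|\Phi_sx-\Phi_ty\|^2\le(1-\tau s)^2\|x-y\|^2+2(t-s)\langle Qy,\Phi_sx-\Phi_ty\rangle.\tag{14}$$

The sequence $\{\alpha_n\}$ is decreasing and convex, and
$$\alpha_n-\alpha_{n+h}\le\frac hn\,\alpha_{n+h},\qquad\frac12\le\frac{\alpha_{2n}}{\alpha_n}\le\Big(\frac{1+q}{2+q}\Big)^\gamma<1.\tag{15}$$
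Let $\eta=b\tau$ if $\gamma=1$, and $\eta=1$ otherwise. Then $2\eta>a$ by (13), and
$$\Pi(i,j):=\prod_{l=i}^{j-1}(1-\tau\alpha_l)\le K(i/j)^\eta,\qquad1\le i\le j.\tag{16}$$

*Step 1. The implicit path is a chain.* Let $z_n$ be the fixed point of $\Phi_{\alpha_n}$. Since
$$\|\Phi_sx-\bar x\|\le(1-\tau s)\|x-\bar x\|+sD,$$
all $x_n$ and $z_n$ lie within $D/\tau$ of $\bar x$. Also $Fz_n=(1-\alpha_n)Qz_n$. For $i<j$, inequality (14) with $(s,x)=(\alpha_j,z_j)$ and $(t,y)=(\alpha_i,z_i)$ gives
$$\tau\alpha_j\|z_j-z_i\|^2\le2(\alpha_i-\alpha_j)\langle Qz_i,z_j-z_i\rangle.\tag{17}$$
Thus $\{z_n\}$ is an $F$-chain, and all its gaps are at most $KD^2$.

Define $g_0=D^2$ and $g_k=g(2^{k-1},2^{k+3})$ for $k\ge1$. For $k$ in a fixed residue class modulo $4$, the intervals $[2^{k-1},2^{k+3}]$ do not overlap. The endpoints of $m$ such intervals form a chain with at most $2m$ steps. Hence (5) and Theorem 6(a) yield
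$$W_m(z)\le KD^2m^{1-a},\qquad[g]_a\le KD^2.\tag{18}$$

*Step 2. The local length of the path.* Fix $k\ge1$, and write $z^-=z_{2^{k-1}}$ and $z^+=z_{2^{k+3}}$. We prove that
$$\Lambda_k:=\sum_{n=2^{k-1}}^{2^{k+3}-1}\|z_{n+1}-z_n\|\le K\sqrt{g_k}.\tag{19}$$
By (5), $\|z^+-z^-\|\le K\sqrt{g_k}$. For $2^{k-1}\le n\le2^{k+3}$, we use (5) and $\langle Fz^-,z_n-z^-\rangle\ge0$ to get
$$\tau\|z^+-z_n\|^2\le g_k-\langle Fz^+,z_n-z^-\rangle\le g_k+2\|z^+-z^-\|\,\|z_n-z^-\|.$$
With the triangle inequality, this gives $\|z^+-z_n\|\le K\sqrt{g_k}$.

By (15) and (17), $\tau n\|z_{n+1}-z_n\|^2\le2\langle Qz_n,z_{n+1}-z_n\rangle$. The sum of $1/n$ over the range in (19) is bounded, so the Cauchy–Schwarz inequality gives
$$\Lambda_k^2\le K\sum_n\langle Qz_n,z_{n+1}-z_n\rangle\le K\langle Qz^+,z^+-z^-\rangle+K\sqrt{g_k}\,\Lambda_k .$$
Since $\langle Qz^+,z^+-z^-\rangle\le g_k/(1-\alpha_1)$, estimate (19) follows.

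*Step 3. The distance between the orbit and the path.* We have
$$\|x_{n+1}-z_{n+1}\|\le(1-\tau\alpha_n)\|x_n-z_n\|+\|z_{n+1}-z_n\|.$$
Iterate this inequality and group the terms dyadically. By (16) and (19),
$$\|x_n-z_n\|\le K\sum_{j=0}^k2^{-\eta(k-j)}\sqrt{g_j},\qquad2^k\le n\le2^{k+2}.$$
Put $G_k=\sum_{j\le k}2^{-\eta(k-j)}g_j$. Then $[G]_a\le KD^2$ by Lemma 4(i). For $2^k\le n,n'\le2^{k+2}$, the Cauchy–Schwarz inequality and (19) give
$$\|x_n-z_n\|^2\le KG_k,\qquad\|x_n-x_{n'}\|^2\le KG_k,\qquad\|x_n-z^\pm\|^2\le KG_k,\tag{20}$$
the last for $k\ge1$.

*Step 4. Short increments within one dyadic block.* Fix a lag $h\ge1$ and put $d_n=\|x_{n+h}-x_n\|$. We prove that, if $h\le2^k\le n\le2^{k+1}$, then
$$d_n^2\le\Pi(2^k,n)^2d_{2^k}^2+Kh2^{-k}G_k.\tag{21}$$
For $k=0$ this follows from (20), so let $k\ge1$. Put
$$s^-=\alpha_{2^{k-1}},\qquad s^+=\alpha_{2^{k+3}},\qquad E_i^\pm=\|x_i-z^\pm\|^2,\qquad\ell_i=\langle Qz^+,x_i-z^+\rangle .$$
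For $2^k\le i\le2^{k+2}$, both $s^--\alpha_i$ and $\alpha_i-s^+$ are at least $\alpha_{2^k}/K$, by (15). In the same range, (20) gives
$$\langle Qz^-,x_i-z^-\rangle=\ell_i+\langle Qz^+,z^+-z^-\rangle+\langle Qz^--Qz^+,x_i-z^-\rangle\le\ell_i+KG_k .$$
Apply (14) with $(s,x)=(\alpha_i,x_i)$ and $(t,y)=(s^\pm,z^\pm)$. The two choices control $\ell_{i+1}$ from opposite sides: for $2^k\le i<2^{k+2}$,
$$\ell_{i+1}\le\frac{E_i^+-E_{i+1}^+}{2(\alpha_i-s^+)},\qquad-\ell_{i+1}\le\frac{E_i^--E_{i+1}^-}{2(s^--\alpha_i)}+KG_k.\tag{22}$$

Next apply (14) with $(s,x)=(\alpha_i,x_i)$ and $(t,y)=(\alpha_{i+h},x_{i+h})$. Replacing $Qx_{i+h}$ by $Qz^+$ and using (20), we obtain for $2^k\le i<2^{k+1}$
$$d_{i+1}^2\le(1-\tau\alpha_i)^2d_i^2+2(\alpha_i-\alpha_{i+h})(\ell_{i+h+1}-\ell_{i+1}+KG_k).$$
Iterate this inequality and insert (22). With $\theta_i=\Pi(i+1,n)^2(\alpha_i-\alpha_{i+h})$, and with sums over $2^k\le i<n$, the result is
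$$
\begin{aligned}
d_n^2\le{}&\Pi(2^k,n)^2d_{2^k}^2+KG_k\sum_i\theta_i\\
&+\sum_i\frac{\theta_i}{\alpha_{i+h}-s^+}\big(E^+_{i+h}-E^+_{i+h+1}\big)+\sum_i\frac{\theta_i}{s^--\alpha_i}\big(E^-_i-E^-_{i+1}\big).
\end{aligned}
$$
By telescoping, $\sum_i\tau\alpha_i\Pi(i+1,n)\le1$. Thus (15) gives $\sum_i\theta_i\le h2^{-k}/\tau$.

In each of the last two sums, the coefficient is a product of three nonnegative monotone sequences in $i$. These are bounded by $1$, $\alpha_{2^k}h2^{-k}$ and $K/\alpha_{2^k}$, respectively. The supremum and the total variation of the coefficient are therefore at most $Kh2^{-k}$. Since $0\le E_i^\pm\le KG_k$, summation by parts proves (21).

*Step 5. A Hölder estimate.* Let $k_0$ be the least nonnegative integer with $h\le2^{k_0}$. Then $h2^{-k_0}>1/2$, and $d_{2^{k_0}}^2\le KG_{k_0}$ by (20). Applying (21) on successive blocks and then using (16), we get
$$d_n^2\le K\sum_{j=k_0}^k2^{-2\eta(k-j)}h2^{-j}G_j,\qquad h\le2^k\le n\le2^{k+1}.$$
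Take $\sigma=1$ if $a=1$, and otherwise choose $a<\sigma<\min\{1,2\eta\}$. In both cases $\sigma<2\eta$. Since $h2^{-j}\le(h2^{-j})^\sigma$ for $j\ge k_0$, we conclude that
$$\|x_{n+h}-x_n\|^2\le K(h2^{-k})^\sigma\widetilde G_k,\qquad\widetilde G_k:=\sum_{j\le k}2^{-(2\eta-\sigma)(k-j)}G_j.\tag{23}$$
By Lemma 4(i), $[\widetilde G]_a\le KD^2$.

*Step 6. Conclusion.* Let $n_0<\dots<n_m$. Call the pair $(n_{i-1},n_i)$ *short* if both indices lie in one block $[2^k,2^{k+1})$, and *long* otherwise.

Suppose that block $k$ contains $m_k\ge1$ short pairs. Their lags add up to at most $2^k$. By (23) and concavity, their squared increments add up to at most $Km_k^{1-\sigma}\widetilde G_k$. By Lemma 4(ii), all short pairs together contribute at most $KD^2m^{1-a}$.

For a long pair $(n,n')$ we use
$$\|x_{n'}-x_n\|^2\le3\big(\|z_{n'}-z_n\|^2+\|x_n-z_n\|^2+\|x_{n'}-z_{n'}\|^2\big).$$
Each block contains at most one left endpoint and at most one right endpoint of a long pair. By (18), (20) and $[G]_a\le KD^2$, the long pairs also contribute at most $KD^2m^{1-a}$. This proves (a), and Lemma 2 gives (b).

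Since $G_k\to0$, the Cauchy sequences $\{x_n\}$ and $\{z_n\}$ have the same limit. It is a fixed point of $T$, because $z_n-Tz_n=-\alpha_nQz_n\to0$. For $w\in\operatorname{Fix}(T)$, inequality (14) with $(s,x)=(0,w)$ and $(t,y)=(\alpha_n,z_n)$ gives $\langle Fz_n,w-z_n\rangle\ge0$. Passing to the limit proves (c). ∎

In the next theorem, each $S_i$ may itself be a product of resolvent and gradient-projection steps of the kind used in [6], with fixed parameters.

**Theorem 8.** *Let $S_1,\dots,S_N:H\to H$ be nonexpansive, and let $\bar x\in\Omega=\bigcap_i\operatorname{Fix}(S_i)$. Let $A:H\to H$ be $\beta$-strongly monotone and $\kappa$-Lipschitz. Assume (4), (12) and (13), let $\{x_n\}$ be generated by (1), and put $D=\|x_1-\bar x\|+\mu\|A\bar x\|$. Then, for each $j\in\{1,\dots,N\}$,*
$$J_\varepsilon\big(\{x_{j+kN}\}_{k\ge0}\big)\le K\big(\sqrt N\,D/\varepsilon\big)^r,$$
*with $K$ as in Theorem 7. If $\operatorname{Fix}(S_N\cdots S_1)=\Omega$, all these subsequences converge to the element of $\operatorname{VI}(\Omega,A)$.*

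*Proof.* On $H^N$ define $(\mathbf T\mathbf y)_{[i+1]}=S_iy_i$ and $(\mathbf A\mathbf y)_i=Ay_i$. Then $\mathbf T$ is nonexpansive and fixes $(\bar x,\dots,\bar x)$, and $\mathbf V=(I-\mu\mathbf A)\mathbf T$ is a $c$-contraction. Run (2) for $\mathbf T$ and $\mathbf V$ from $\mathbf x_1=(x_1,\dots,x_1)$. By induction, $x_n$ is the $[n]$-th component of $\mathbf x_n$. The bound now follows from Theorem 7(b).

Under the last hypothesis, $\operatorname{Fix}(\mathbf T)=\{(y,\dots,y):y\in\Omega\}$. On this set $I-\mathbf V=\mu\mathbf A$, so Theorem 7(c) identifies the limit. ∎

For the triple hierarchical problem, the exponent depends only on the top level.

**Theorem 9.** *Let $\Omega\subset H$ be closed and convex. Let $A_1:H\to H$ be $\zeta$-inverse strongly monotone with $\operatorname{VI}(\Omega,A_1)\ne\emptyset$, and let $A_2:H\to H$ be $\beta$-strongly monotone and $\kappa$-Lipschitz. Let $x^*$ solve (3), and put $D=\|A_2x^*\|/\beta$.*

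(a) *The solutions $y(t)\in\operatorname{VI}(\Omega,A_1+tA_2)$, $t>0$, converge strongly to $x^*$ as $t\downarrow0$, and*
$$W_m(y)\le160D^2m^{1-2/p}.$$

(b) *Suppose also that $\Omega=\operatorname{Fix}(S)$, where $S:H\to H$ is nonexpansive and $d(x,\Omega)\le\vartheta\|x-Sx\|$ for some $\vartheta$ and all $x$. Let*
$$x_{n+1}=(I-\mu\alpha_nA_2)S(I-\rho_nA_1)x_n,\qquad\alpha_n=n^{-\gamma},\quad\rho_n=\rho n^{-\gamma'},$$
*where $0<\rho\le2\zeta$ and $0<3\gamma/4<\gamma'<\gamma\le1/2$. Then $x_n\to x^*$, and there is a constant $K'$, depending on the data but not on $m$, such that*
$$W_m(x)\le320D^2m^{1-2/p}+K'.$$

Strong convergence under error bounds of this type is known; see, for example, [20]. The new assertions are the bounds on $W_m$.

*Proof.* (a) Let $y(0)$ be any point of $\operatorname{VI}(\Omega,A_1)$. For $0\le s<t$, add the variational inequalities for $y(s)$ and $y(t)$. Monotonicity gives
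$$(t-s)\langle A_2y(t),y(s)-y(t)\rangle\ge s\beta\|y(s)-y(t)\|^2.\tag{24}$$
Thus, for $t_0>\dots>t_m>0$, the points $y(t_0),\dots,y(t_m),x^*$ form an $A_2$-chain. Theorem 6(b) and $m+1\le2m$ give the bound.

By Lemma 2, $y(t)$ converges as $t\downarrow0$. Its limit lies in $\operatorname{VI}(\Omega,A_1)$ by continuity, and it solves (3) by (24) with $s=0$.

(b) Here the implied constants may depend on all the data. Put $\delta=\gamma'-\gamma/2$ and $\nu=\gamma-\gamma'$, so that $0<\nu<\delta$. Let
$$B_n=\rho_nA_1+\mu\alpha_nA_2,\qquad y_n=y(\mu\alpha_n/\rho_n)\in\operatorname{VI}(\Omega,B_n).$$
Then $y_n\to x^*$, and $\|y_{n+1}-y_n\|=O(1/n)$ by (24).

Let $u_n$ be the zero of the strongly monotone Lipschitz mapping $I-S+B_n$. Since $I-S$ is monotone and vanishes at $y_n$, we have $\langle B_nu_n,u_n-y_n\rangle\le0$. Therefore
$$
\begin{aligned}
\mu\beta\alpha_n\|u_n-y_n\|^2&\le\langle B_ny_n,y_n-u_n\rangle\le\|B_ny_n\|\,d(u_n,\Omega)\\
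&\le\vartheta\|B_ny_n\|\,\|B_nu_n\|=O(\rho_n^2)\,(1+\|u_n-y_n\|).
\end{aligned}
$$
Hence $\|u_n-y_n\|=O(n^{-\delta})$.

Write the iteration as $x_{n+1}=\Psi_nx_n$. The mapping $\Psi_n$ is a $(1-\tau\alpha_n)$-contraction; let $v_n$ be its fixed point. Put $\tilde u_n=u_n+\rho_nA_1u_n$. Then $(I-\rho_nA_1)\tilde u_n=u_n+O(\rho_n^2)$ and $Su_n=u_n+B_nu_n$, so
$$\Psi_n\tilde u_n=\tilde u_n+O(\rho_n^2).$$
It follows that $\|v_n-\tilde u_n\|=O(\rho_n^2/\alpha_n)$, and hence $\|v_n-y_n\|=O(n^{-\delta})$.

On bounded sets, $\Psi_{n+1}-\Psi_n=O(n^{-1-\gamma'})$. Thus $\|v_{n+1}-v_n\|=O(n^{\nu-1})$, and Lemma 5 gives
$$\|x_n-v_n\|=O(n^{\nu+\gamma-1})=O(n^{-\delta}).$$
In particular, $\{x_n\}$ is bounded. A second application of Lemma 5 gives $\|x_{n+1}-x_n\|=O(n^{\nu-1})$.

The error $\epsilon_n=x_n-y_n$ therefore satisfies
$$\|\epsilon_n\|=O(n^{-\delta}),\qquad\|\epsilon_{n+1}-\epsilon_n\|=O(n^{\nu-1}).$$
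In any sum of its squared increments, the short pairs in block $k$ contribute $O(2^{(\nu-\delta)k})$. At most one long pair starts in that block, and it contributes $O(2^{-2\delta k})$. Hence $\sup_mW_m(\epsilon)<\infty$. Since $W_m(x)\le2W_m(y)+2W_m(\epsilon)$, the proof is complete. ∎

The exponent $p$ cannot be lowered, even for affine data and even by a method designed for one fixed $A$.

**Theorem 10.** *Let $0<\beta\le\kappa$, $0<\varepsilon\le1/4$ and $m=\lfloor(4\varepsilon)^{-p}\rfloor$. There exist an $m$-dimensional Euclidean space $X$, a linear $\beta$-strongly monotone and $\kappa$-Lipschitz mapping $A$ on $X$, and a compact family $\mathcal T$ of affine firmly nonexpansive mappings with the following properties.*

(a) *Each $T\in\mathcal T$ has fixed points, and the element $x^*(T)$ of $\operatorname{VI}(\operatorname{Fix}(T),A)$ has norm at most $1$.*

(b) *If the mappings $\xi_n:\mathcal T\to X$ are continuous and $\xi_n(T)\to x^*(T)$ for every $T\in\mathcal T$, then $J_\varepsilon(\{\xi_n(T)\})\ge m$ for some $T\in\mathcal T$.*

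*Proof.* *Step 1. The space and the mapping $A$.* Put $a=2/p$ and $\theta=(1-a)\pi/2$, so that $\cos\theta=\beta/\kappa$. We now use the fractional difference of the complementary order $1-a$.

Let $X$ be the space of real sequences supported in $\{1,\dots,m\}$, and set
$$B(x,y)=\sum_j(L_{1-a}x)_j\,y_j,\qquad\langle x,y\rangle=\tfrac12\big(B(x,y)+B(y,x)\big).$$
By Lemma 3(iii), the symbol $\lambda$ of $L_{1-a}$ satisfies $\operatorname{Re}\lambda>0$ and $|\operatorname{Im}\lambda|\le\tan\theta\operatorname{Re}\lambda$ for $\omega\ne0$. By Parseval's identity, $\langle\cdot,\cdot\rangle$ is an inner product and
$$\tfrac12|B(x,y)-B(y,x)|\le\tan\theta\,\|x\|\,\|y\|.$$
Define $A$ by $\langle Ax,y\rangle=\beta B(x,y)$. Then $A=\beta(I+U)$, where $U$ is skew-adjoint and $\|U\|\le\tan\theta$. Hence $\langle Ax,x\rangle=\beta\|x\|^2$ and $\|A\|\le\beta/\cos\theta=\kappa$.

*Step 2. Nested constraints.* For $0\le i\le m$, let
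$$C_i=\{x\in X:x_1=\dots=x_i=2\varepsilon\},$$
and let $z_i$ be the point of $C_i$ whose remaining coordinates vanish. Since $(L_{1-a}z_i)_j=0$ for $j>i$, we have $B(z_i,y-z_i)=0$ for all $y\in C_i$. Thus $z_i\in\operatorname{VI}(C_i,A)$. By Lemma 3(ii), with the coefficients of order $1-a$,
$$\|z_i-z_{i-1}\|=2\varepsilon,\qquad\|z_i\|^2=4\varepsilon^2\sum_{j<i}\bar w_j\le12\varepsilon^2m^a\le1.\tag{25}$$

Let $\mathcal T$ consist of the mappings
$$T_\delta=I-\sum_{i=1}^m\delta_i(I-P_{C_i}),\qquad\delta_i\ge0,\quad\sum_i\delta_i\le1,$$
where $P_{C_i}$ is the metric projection onto $C_i$. They are affine and firmly nonexpansive. Moreover,
$$\langle x-T_\delta x,x-z_m\rangle=\sum_i\delta_i\,d(x,C_i)^2 .$$
Hence $\operatorname{Fix}(T_\delta)=C_k$, where $k$ is the largest index with $\delta_k>0$, and $k=0$ if $\delta=0$. This proves (a).

*Step 3. Forcing the jumps.* We show by induction on $k$ that there are indices $n_0<\dots<n_k$ and a vector $\delta$, with $\sum_i\delta_i<1$ and $\delta_i=0$ for $i>k$, such that
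$$\|\xi_{n_i}(T_\delta)-z_i\|<\varepsilon/2,\qquad0\le i\le k.\tag{26}$$
For $k=0$, take $\delta=0$ and use convergence. Given (26) with $k<m$, make $\delta_{k+1}$ positive but so small that (26) and $\sum_i\delta_i<1$ persist. This is possible by continuity. For the new mapping, $\xi_n(T_\delta)\to z_{k+1}$, which supplies $n_{k+1}$.

For $k=m$, estimates (25) and (26) give $m$ jumps of size at least $\varepsilon$. ∎

The chain in (25) also shows that the power of $m$ in Theorem 6 is optimal.

**Remark 11.** Two restrictions in the upper bounds cannot be dropped.

(i) Let $H=\mathbb R$, $T=-I$, $V=-cI$, $x_1=1$ and $\gamma=1$. The iterates (2) alternate in sign and have size of order $n^{-b\tau}$. Hence Theorem 7 fails for $r<1/(b\tau)$. For harmonic steps, the infimum of the valid exponents is therefore $\max\{p,1/(b\tau)\}$.

(ii) In the plane, let $S_1$ be the rotation through $\pi/2$, let $S_2=(1-\delta)S_1^{-1}$, and let $A=I-u$ with $u\ne0$. For $\delta=0$, the proof of Theorem 8 shows that the odd and even iterates converge to the distinct points $y=(u+S_1^{-1}u)/2$ and $S_1y$. For small $\delta>0$ we have $\operatorname{Fix}(S_2S_1)=\Omega$. By continuity, the full sequence nevertheless makes arbitrarily many jumps of a fixed size as $\delta\downarrow0$. So residue classes are needed in Theorem 8.

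Taking a constant mapping $V$ and $r=2$ in Theorem 7 gives the following result. For linear $T$ it is, up to the constant, the inequality of [15] for ergodic averages.

**Corollary 12.** *There is an absolute constant $K$ with the following property. Let $T$ be a nonexpansive self-mapping of a closed convex set $C\subset H$ with $\operatorname{Fix}(T)\ne\emptyset$. Let $x_1=u\in C$ and*
$$x_{n+1}=\frac1{n+1}u+\frac n{n+1}Tx_n .$$
*Then, for every increasing sequence of indices $\{n_i\}$,*
$$\sum_{i=1}^\infty\|x_{n_{i+1}}-x_{n_i}\|^2\le K\,d(u,\operatorname{Fix}(T))^2 .$$

Applying Theorem 6 to subspaces gives quasi-orthogonality in the sense of [17] for nonlinear equations that need not have an energy functional.

**Corollary 13.** *Let $A:H\to H$ be $\beta$-strongly monotone and $\kappa$-Lipschitz, and let $Au=0$. Let $H_0\subset H_1\subset\cdots$ be closed subspaces, and let $u_k\in H_k$ satisfy $Au_k\perp H_k$. Then, for all $l\ge0$ and $m\ge1$,*
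$$\sum_{k=l}^{l+m-1}\|u_{k+1}-u_k\|^2\le80\,\frac{\kappa^2}{\beta^2}\,m^{1-2/p}\,\|u-u_l\|^2 .$$
*The exponent is optimal, already for affine $A$.*

*Proof.* The points $u_{l+m},\dots,u_l$ form an $A$-chain, and $\|Au_l\|\le\kappa\|u-u_l\|$. Apply (7).

For optimality, use the construction of Theorem 10 with $H_k=C_{m-k}-z_m$ and the mapping $x\mapsto A(x+z_m)$. Then $u_k=z_{m-k}-z_m$ and $u=-z_m$. By (25), the sum for $l=0$ is at least $\frac13m^{1-2/p}\|u-u_0\|^2$. ∎

Finally, Theorem 6 bounds the work of constraint generation, independently of the dimension and of the number of constraints.

**Corollary 14.** *Let $A$ be as in Corollary 13. Let $\{\Omega_j\}$ be closed convex sets with nonempty intersection $\Omega$, and let $x^*\in\operatorname{VI}(\Omega,A)$. Start with $C_0=H$. Given $z_k\in\operatorname{VI}(C_k,A)$, stop if $d(z_k,\Omega_j)<\varepsilon$ for all $j$. Otherwise put $C_{k+1}=C_k\cap\Omega_j$ for any $j$ with $d(z_k,\Omega_j)\ge\varepsilon$. This procedure stops after adding at most $\big(13\|Ax^*\|/(\beta\varepsilon)\big)^p$ constraints.*

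*Proof.* Each added constraint moves the solution by at least $\varepsilon$. Applying (7) to $z_0,\dots,z_m,x^*$ gives $m\varepsilon^2\le160\beta^{-2}\|Ax^*\|^2m^{1-2/p}$. ∎
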